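# Minimax Rates for a Correlated Random Coefficients Model with a Nonparametric First Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Masten and Torgovitsky estimate the average of correlated random coefficients over an interior interval of first stage ranks at the $\sqrt n$ rate, assuming that the ranks can be estimated at that rate too. We determine how far this assumption can be relaxed. The model has one continuous endogenous variable and uniformly relevant instruments. Its first stage is infinitely differentiable in the rank and Hölder of order $s$ in $d$ exogenous variables, whose density on the unit cube is positive and also Hölder of order $s$. The mean coefficients are Hölder of order $t\ge1$ in the rank. For the linear outcome equation, the minimax risk is
$$n^{-\min\left\{\frac12,\ \frac{4s}{4s+d},\ \frac{(t+1)s}{2s+d}\right\}+o(1)}.$$
With the two derivatives that Masten and Torgovitsky assume, the $\sqrt n$ rate is attainable when $s>d/4$ and unattainable when $s<d/4$. In the latter case the exponent is $3s/(2s+d)$, which is strictly worse than the familiar semiparametric exponent $4s/(4s+d)$. This lower bound holds even if every unit's own treatment effect is observed. The condition $s\ge d/4$ is also necessary for $\sqrt n$ estimation of the untrimmed average partial effect.

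## 1 Introduction

Consider the correlated random coefficients (CRC) model
$$Y=B_0+B_1X,\qquad X=q(Z,R).\tag{1}$$
Here $R$ is uniform on $[0,1]$, the function $q(z,\cdot)$ is strictly increasing, and $(B_0,B_1,R)$ is independent of the exogenous variables $Z$. Masten and Torgovitsky (2014, 2016) show that regressions conditional on the rank $R=F_{X|Z}(X|Z)$ identify $\beta(r)=\mathbb E[B\mid R=r]$. They go on to estimate
$$\beta_{\mathcal R}=\mathbb E[B\mid R\in\mathcal R].$$
The set $\mathcal R$ omits extreme ranks and ranks at which the instrument is ineffective. Their application reports this parameter for two intervals.

Theorem 3 of Masten and Torgovitsky (2014) gives a $\sqrt n$ rate when $\beta$ has two derivatives and $F_{X|Z}$ has a $\sqrt n$-consistent estimator (their Assumptions E5 and E7). When $Z$ is continuous, the second condition calls for a functional form such as linear quantile regression. Identification needs no such form. We ask what can be estimated without it.

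Let $q$ have $s$ derivatives in $Z\in[0,1]^d$, let $\beta$ have $t\ge1$ derivatives, and define
$$\gamma=\min\left\{\frac{4s}{4s+d},\ \frac{(t+1)s}{2s+d}\right\}.\tag{2}$$
Under the regularity conditions of Section 2, we show that the minimax exponent for $\beta_{\mathcal R}$ is $\min\{1/2,\gamma\}$. The boundary of the $\sqrt n$ region is therefore
$$s\cdot\min\{t,2\}=d/2.$$
Regression with smoothness $s$ has rate $n^{-s/(2s+d)}$. So for $t\ge2$, the first stage exponent of $1/2$ in E7 can be lowered to any number above $1/6$, but to no number below it.

Earlier work on this type of problem provides upper bounds. Imbens and Newey (2009) and Newey and Stouli (2018) discuss rates that depend on the accuracy of an estimated control variable. Hahn and Ridder (2013), Mammen, Rothe and Schienle (2016) and Escanciano and Pérez-Izquierdo (2023) develop $\sqrt n$ theory with generated regressors. Arguments based on linearization typically need a first stage error of smaller order than $n^{-1/4}$, which here means $s>d/2$. We know of no earlier minimax lower bound for $\beta_{\mathcal R}$ that reflects the smoothness of the first stage.

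The first term in (2) is well known from integral functionals of a density (Birgé and Massart, 1995), missing data models (Robins et al., 2009) and variance estimation (Shen et al., 2020). The second has the form found for worst-case functionals with $t+1$ derivatives in Gaussian models (Nemirovski, 2000; Koltchinskii and Zhilova, 2021). In those lower bounds, the functional is constructed to be difficult. Here the exponent belongs to a given parameter that is reported in applications, and it arises from the sharp edge of $\mathcal R$.

The main difficulty is the lower bound for the second term. The function $\beta$ is common to all values of $Z$, so an estimator can concentrate on any region where the ranks are easy to learn. Perturbing the first stage by bumps with disjoint supports leaves such regions near the edges of the bumps. We use overlapping bumps instead, each containing many observations, and the likelihood then no longer factors. A percolation argument (Lemma 1) reduces the problem to a bounded number of observations.

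Section 2 states the model and the lower bounds. Section 3 constructs an estimator, and Section 4 shows that it attains the minimax exponent. Section 5 lists what remains open. The longer proofs are in Appendix A.

## 2 Model and Lower Bounds

We allow the outcome equation
$$Y=W'B,\qquad W=w(X,Z),$$
where $X$ is scalar and $w$ is a known, infinitely differentiable vector of functions. This covers powers of $X$, included covariates and interactions. Model (1) has $W=(1,X)'$. Throughout, $\mathcal R=[r_0,r_1]$ with $r_0<r_1$, and dots denote derivatives in a rank argument.

For $a>0$, the norm $\|f\|_{C^a}$ is the maximum of the sup norms of the derivatives of order less than $a$ and the Hölder seminorms, with exponent $a-\lceil a\rceil+1$, of the derivatives of order $\lceil a\rceil-1$. Fix $s>0$, $t\ge1$, $d\ge1$ and finite constants $M_0,M_1,\ldots$.

**Assumptions M.**

**M1. (First stage equation)** $X=q(Z,R)$, where $R$ is uniform on $[0,1]$ and $(B,R)$ is independent of $Z$.

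**M2. (Exogenous variables)** $Z$ has a density $p$ on $[0,1]^d$ with $p\ge1/M_0$ and $\|p\|_{C^s}\le M_0$.

**M3. (First stage smoothness)** On $[0,1]^{d+1}$, $\dot q\ge1/M_0$ and $\|\partial_r^jq\|_{C^s}\le M_j$ for every $j\ge0$.

**M4. (Coefficients)** $\|\beta\|_{C^t}\le M_0$ and $\mathbb E[|B|^2\mid R]\le M_0$.

**M5. (Relevance)** The eigenvalues of $P(r)=\mathbb E[WW'\mid R=r]$ are at least $1/M_0$ for all $r\in\mathcal R$.

The functions $p$, $q$ and $\beta$ are all unknown. Assumption M3 makes $q$ smooth in the rank, so that its only roughness is in $Z$. This strengthens the lower bounds and restricts the upper bound. Given an i.i.d. sample of size $n$, the minimax risk is
$$\mathfrak R_n=\inf_{\widehat\beta}\ \sup\ \mathbb E|\widehat\beta-\beta_{\mathcal R}|,$$
where the supremum is over distributions that satisfy Assumptions M.

The lower bounds require $M_j\ge M_j^*$ for all $j$, where the sequence $M_j^*$ depends only on $(s,t,d,\mathcal R)$. We express this by saying that the constants are large. Both bounds hold for the slope coefficient alone, and with $Z$ known to be uniform.

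**Theorem 1.** *Let $W=(1,X)'$ and $\mathcal R\subset(0,1)$, and let the constants be large. For every $\varepsilon>0$ and all large $n$,*
$$\mathfrak R_n\ge n^{-(t+1)s/(2s+d)-\varepsilon}.$$
*This remains true if $B$ is observed for every unit.*

**Theorem 2.** *Let $W=(1,X)'$, let $\mathcal R$ be any nondegenerate closed subinterval of $[0,1]$, possibly $[0,1]$ itself, and let the constants be large. For some $c>0$ and all large $n$,*
$$\mathfrak R_n\ge c\left(n^{-1/2}+n^{-4s/(4s+d)}\right).$$

To see what drives Theorem 1, note that ranks can be learned only up to about $\delta=n^{-s/(2s+d)}$. Let the mean slope oscillate near $r_0$ with a wavelength $\lambda$ slightly below $\delta$ and with amplitude $\lambda^t$. Reversing the sign of the oscillation changes $\beta_{\mathcal R}$ by order $\lambda^{t+1}$. But a reversal looks locally like a shift of the ranks by half a wavelength, which the data cannot resolve. The proof shows that this remains so after information is pooled over all values of $Z$.

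Both proofs use Le Cam's inequality (see Tsybakov, 2009, Chapter 2). Write $\|\cdot\|$ for the total mass of the absolute value of a signed measure. Suppose that the parameter is constant on the support of each of two priors, and that the two values differ by $\Delta$. If $\bar P^+$ and $\bar P^-$ are the implied laws of the sample, then the minimax absolute risk is at least
$$\tfrac12\Delta\left(1-\tfrac12\|\bar P^+-\bar P^-\|\right).\tag{3}$$

The proofs also share a construction. Let $Z$ be uniform, with first coordinate $Z^{(1)}$. Divide $[0,1]^d$ into cells of side $h$, where $1/h$ is an integer, and put $\delta=h^s$. Fix a nonnegative $\phi\in C_c^\infty((-1,1)^d)$ with $\sum_{j\in\mathbb Z^d}\phi(\cdot-j)=1$. On any one cell, $\phi(z/h-j)$ vanishes unless $hj$ is one of its $2^d$ corners. Given $\psi\in C_c^\infty(0,1)$ and a uniformly small function $\xi$, define $V\in[0,1]$ by
$$R=V+\xi(Z)\psi(V).\tag{4}$$
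Conditional on $Z=z$, the density of $V$ is $1+\xi(z)\dot\psi(v)$.

In both proofs, $\xi$ is $\delta$ times a sum of smooth bumps of width $h$ with bounded coefficients, so $\|\xi\|_{C^s}$ is bounded. The variable $V$ is a fixed smooth function of $(\xi(Z),R)$, and $X$ is a fixed polynomial in $(Z^{(1)},V)$ with positive partial derivatives. Hence M3 and M5 hold for small $h$, with constants that do not depend on $h$. From here on, $C$ denotes a generic constant that does not depend on $n$.

**Proof of Theorem 2.** Set $X=(1+Z^{(1)})(1+V)$, and let $\psi\ne0$ be supported in the interior of $\mathcal R$. For the term $n^{-1/2}$, take $\xi=0$, $B_0=0$ and $B_1\in\{-1,1\}$ independent of $R$. Then apply (3) with $\mathbb E B_1=\pm n^{-1/2}/4$.

For the other term, let $\nu_0$ be the uniform density on $[-1,1]^2$. Choose $\theta\in C_c^\infty((-1,1)^2)$ with $\int\theta>0$ and $|\nabla\theta|\le1/16$. Define
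$$\nu_1=-\partial_{b_0}\theta,\qquad \nu_2=-\partial_{b_1}\theta,\qquad f_i(y|x)=\int\nu_i(y-b_1x,b_1)\,db_1 .$$
Then $|f_1|,|f_2|\le f_0/4$. The total derivative of $\theta(y-b_1x,b_1)$ in $b_1$ integrates to zero, which gives $f_2=xf_1$.

Under the first prior, $B$ has density $\nu_0+r\nu_1$ given $R=r$, so that $\mathbb E[B_1\mid R]=0$. The first stage is random, with
$$\xi(z)=\delta\sqrt{1+z^{(1)}}\ \frac{\sum_j\sigma_j\phi(z/h-j)}{\{\sum_j\phi(z/h-j)^2\}^{1/2}}$$
for independent symmetric signs $\sigma_j$. Thus $\xi(z)$ has mean zero and variance $\delta^2(1+z^{(1)})$. Given $\sigma$ and $Z=z$, the density of $(V,Y)$ is $(1+\xi\dot\psi)\{f_0+(v+\xi\psi)f_1\}$. Since $1+z^{(1)}=x/(1+v)$, the average of this density over $\sigma$ is
$$f_0+vf_1+\delta^2(1+z^{(1)})\psi\dot\psi f_1=f_0+vf_1+\delta^2\frac{\psi\dot\psi}{1+v}f_2.\tag{5}$$

The right side of (5) is the density of a model $P^*$ that also satisfies Assumptions M. That model has $\xi=0$, and $B$ given $R=r$ has density $\nu_0+r\nu_1+\delta^2\psi(r)\dot\psi(r)(1+r)^{-1}\nu_2$. The second prior is the point mass at $P^*$. Under $P^*$, integration by parts gives
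$$\int_{\mathcal R}\mathbb E[B_1\mid R=r]\,dr=\frac{\delta^2}{2}\left(\int\theta\right)\int\frac{\psi(r)^2}{(1+r)^2}\,dr\ge c\delta^2 .$$

Let $\ell_\sigma$ be the likelihood ratio of one observation relative to $P^*$. Then $|\ell_\sigma-1|\le C\delta$, and by (5) the average of $\ell_\sigma$ over $\sigma$ is identically one. Let $\tilde\sigma$ be an independent copy of $\sigma$, and set $\Xi=\int(\ell_\sigma-1)(\ell_{\tilde\sigma}-1)\,dP^*$. The chi-squared divergence between the two laws of the sample satisfies
$$1+\chi^2=\mathbb E(1+\Xi)^n\le\mathbb Ee^{n\Xi}.$$
The contribution of each cell to $\Xi$ has mean zero and is bounded by $C\delta^2h^d$. Sort the cells into $2^d$ classes by the parities of their coordinates. Contributions within a class are independent. Hölder's inequality across classes and Hoeffding's lemma within them give $1+\chi^2\le\exp(Cn^2\delta^4h^d)$. Taking $h$ close to a small multiple of $n^{-2/(4s+d)}$ makes $\chi^2\le1$, and (3) completes the proof. ∎

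## 3 Estimation

The estimator first corrects cumulative moments for the error in the estimated ranks. It then recovers $\beta$ from these moments and averages.

Let $\mathcal R\subset(0,1)$. We may assume $t\le3$, because larger values of $t$ do not change (2). Fix a small $\varepsilon>0$. In this section and in the proofs for Section 4,
$$\delta=n^{-s/(2s+d)}\log n,\qquad \rho=n^{-1/2}+n^{-\gamma+\varepsilon},\qquad h=\rho^{1/(t+1)},\qquad k=\lceil t\rceil-1 .$$
Split the sample into four parts, numbered $0$ to $3$, of size $\lfloor n/4\rfloor$. Let $\Pi_j$ be the Lebesgue $L^2$ projection onto functions that are polynomials of degree less than $s$ on each dyadic cube of side $2^{-j}$. Write $K_j$ for its kernel, with $K_{-1}=0$.

**The pilot.** Let $I=[r_0/2,(1+r_1)/2]$ and take $2^j\asymp n^{1/(2s+d)}$. Let $\widehat G(x,z)$ be the average over part $0$ of $K_j(z,Z)\mathbb 1[X\le x]$, with $x$ rounded up to a multiple of $1/n$. Put $\widehat p(z)=\widehat G(M_0,z)$. Fix a finite $1/n$-net, in the sup norm, inside the class of functions that satisfy M3. Let $\tau$ be its first element with
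$$\sup_{z,\ r\in I}\left|\widehat G(\tau(z,r),z)-r\,\widehat p(z)\right|\le\delta,\tag{6}$$
or an arbitrary fixed element if none qualifies. Define
$$U(r)=\mathbb 1[X\le\tau(Z,r)]-r,\qquad e(z,r)=F_{X|Z}(\tau(z,r)|z)-r .$$
Given the pilot, $e$ is the rank error, and it is the regression of the observable variable $U(r)$ on $Z$.

**Triple products.** For observable variables $\zeta_1,\zeta_2,\zeta_3$, write
$$\langle\zeta_1,\zeta_2,\zeta_3\rangle=\int\prod_{i=1}^3\mathbb E[\zeta_i\mid Z=z]\ p(z)^3\,dz .$$
We read this entry by entry if $\zeta_1$ is a vector or matrix. Weighting by $p^3$ avoids division by an estimated density, as in Powell, Stock and Stoker (1989). It does not alter the estimand, because $\beta$ does not depend on $z$.

Let $\widehat f_{i,j}(z)$ be the average over part $i$ of $\zeta_i\,(K_j-K_{j-1})(z,Z)$. We estimate the triple product by
$$\sum_{j_1+j_2+j_3\le J}\int\widehat f_{1,j_1}\widehat f_{2,j_2}\widehat f_{3,j_3}\,dz,\qquad 2^{J}\asymp n^{4/(4s+d)}.\tag{7}$$
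Multiscale truncations of this kind were developed for the cube of a density by Kerkyacharian and Picard (1996) and Tchetgen et al. (2008).

**Cumulative moments.** Let $\Omega(z,r)$ be the matrix $ww'$ evaluated at $(q(z,r),z)$. Let $g(z,r)$ be the same matrix evaluated at $(\tau(z,r),z)$. Define
$$\bar P(r)=\int\Omega(z,r)p(z)^3dz,\qquad \Gamma(r)=\int_0^r\bar P,\qquad H(r)=\int_0^r\bar P\beta .$$
Using $\tau$ in place of $q$ introduces the corrections
$$T_j(r)=\int\left\{\int_r^{r+e(z,r)}\Omega(z,u)\frac{(u-r)^j}{j!}\,du\right\}p(z)^3dz .$$
Indeed, when $|e|\le C\delta$, M1 and Taylor's theorem for $\beta$ give
$$\langle WW'\mathbb 1[X\le\tau(Z,r)],1,1\rangle=\Gamma(r)+T_0(r),\tag{8}$$
$$A(r)\equiv\langle WY\mathbb 1[X\le\tau(Z,r)],1,1\rangle=H(r)+\sum_{j\le k}T_j(r)\beta^{(j)}(r)+O(\delta^{t+1}).\tag{9}$$

Let $\varsigma=\pm1$ point from $r$ toward the farther endpoint of $\mathcal R$. Put $\eta=n^{-\varepsilon/10}$ and fix an integer $L\ge1+10/\varepsilon$. Let $\mathsf Df(r)$ be the derivative at $r$ of the polynomial that interpolates $f$ at $r+\varsigma l\eta$ for $l=0,\ldots,L$. The appendix shows that, up to errors of order $\rho$,
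$$\begin{aligned}
T_0&=\langle gU,1,1\rangle-\tfrac12\langle\dot gU,U,1\rangle+\tfrac12\langle\dot gU,U,\mathsf DU\rangle+\tfrac16\langle\ddot gU,U,U\rangle,\\
T_1&=\tfrac12\langle gU,U,1\rangle-\tfrac16\langle\dot gU,U,U\rangle,\\
T_2&=\tfrac16\langle gU,U,U\rangle .
\end{aligned}\tag{10}$$
If $s>d/4$, we omit the term containing $\mathsf DU$. Applying (7) in (8)–(10) gives estimators $\widehat T_j$, $\widehat\Gamma$ and $\widehat A$.

**The local fit.** The correction in (9) involves the unknown $\beta$, so we solve for it locally. For $r\in\mathcal R$ and a vector polynomial $\pi$ of degree at most $k$, define
$$S_l(\pi)=\Big[A-\sum_{j\le k}T_j\pi^{(j)}-\Gamma\pi\Big]_{r}^{r+\varsigma lh}+\int_r^{r+\varsigma lh}\Gamma\dot\pi,\qquad l=1,\ldots,k+1 .$$
Let $\widehat S_l$ be the same expression with estimated inputs. Minimize $\sum_l|\widehat S_l(\pi)|^2$ over polynomials whose derivatives of orders $0,\ldots,k$ at $r$ have entries in $[-M_0,M_0]$. Break ties by the smallest norm. Let $\widehat\beta_j(r)$ be the $j$th derivative of the minimizer at $r$, and put
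$$\widehat H=\widehat A-\sum_{j\le k}\widehat T_j\widehat\beta_j .$$

**The average.** Let $\widetilde\beta$ be the $L^2(\mathcal R)$ projection of $\widehat\beta_0$ onto the functions that are bounded by $C_0$ and $C_0$-Lipschitz. Project the difference quotient $\{\widehat\Gamma(r+\varsigma\sqrt\rho)-\widehat\Gamma(r)\}/(\varsigma\sqrt\rho)$ onto the symmetric $C_0$-Lipschitz matrix functions with eigenvalues in $[1/C_0,C_0]$. Let $\Lambda$ be the pointwise inverse of this projection. The constant $C_0$ is chosen so that these two closed convex sets contain $\beta$ and $\bar P$ under Assumptions M. Finally, set
$$(r_1-r_0)\widehat\beta_{\mathcal R}=\int_{\mathcal R}\widetilde\beta+\Big[\Lambda(\widehat H-\widehat\Gamma\widetilde\beta)\Big]_{r_0}^{r_1}-\int_{\mathcal R}\Big\{\dot\Lambda(\widehat H-\widehat\Gamma\widetilde\beta)-\Lambda\widehat\Gamma\dot{\widetilde\beta}\Big\},\tag{11}$$
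and clip each entry of $\widehat\beta_{\mathcal R}$ to $[-M_0,M_0]$.

## 4 Asymptotic Theory

**Theorem 3.** *Let $\mathcal R\subset(0,1)$. For every sufficiently small $\varepsilon>0$, there is a constant $C$ such that, uniformly under Assumptions M,*
$$\mathbb E|\widehat\beta_{\mathcal R}-\beta_{\mathcal R}|\le C\left(n^{-1/2}+n^{-\gamma+\varepsilon}\right).$$

Combining Theorems 1–3 gives the minimax exponent.

**Corollary 1.** *Let $W=(1,X)'$ and $\mathcal R\subset(0,1)$, and let the constants be large. For all $s>0$, $t\ge1$ and $d\ge1$,*
$$\mathfrak R_n=n^{-\min\{1/2,\gamma\}+o(1)}.$$
*If $s\min\{t,2\}>d/2$, then $\mathfrak R_n\asymp n^{-1/2}$. If $s\min\{t,2\}<d/2$, then $\sqrt n\,\mathfrak R_n$ diverges at a polynomial rate.*

The table shows the exponent outside the $\sqrt n$ region.

| Smoothness of $\beta$ | Range of $s/d$ | Minimax exponent |
|---|---|---|
| $1\le t\le2$ | $s/d\le\frac1{2t}$ | $\frac{(t+1)s}{2s+d}$ |
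| $2<t<3$ | $s/d\le\frac{3-t}{4(t-1)}$ | $\frac{(t+1)s}{2s+d}$ |
| $2<t<3$ | $\frac{3-t}{4(t-1)}\le s/d\le\frac14$ | $\frac{4s}{4s+d}$ |
| $t\ge3$ | $s/d\le\frac14$ | $\frac{4s}{4s+d}$ |

Two derivatives of $\beta$, the number assumed by Masten and Torgovitsky, are exactly enough to reach the lowest possible threshold $s=d/4$. Below that threshold they are not enough to reach the exponent $4s/(4s+d)$. With one derivative, the threshold rises to $s=d/2$. In that case the usual $n^{-1/4}$ requirement on the first stage cannot be weakened by any power of $n$.

For example, take a Lipschitz first stage with three exogenous variables. The $\sqrt n$ rate is attainable if $t=2$, although the first stage regression rate is only $n^{-1/5}$. If $t=1$, the best possible exponent is $2/5$.

## 5 Conclusion

We have found the minimax exponent for the rank-trimmed average coefficient when the first stage is nonparametric. It reflects three sources of error: ordinary sampling noise, the squared error in the ranks, and the difficulty of locating the edge of $\mathcal R$.

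Several questions are left open. We have not determined the factor $n^{o(1)}$, nor whether the exact $\sqrt n$ rate holds on the boundary of the $\sqrt n$ region. For the untrimmed average, we have proved only the lower bound in Theorem 2. Our upper bound relies on M2 and on smoothness of $q$ in the rank, and the rate may change without them. The estimator uses known smoothness constants and a search over a net, so it serves to establish attainability. A practical, adaptive version with a limiting distribution would be useful.

## Appendix A: Proofs

**Proof of Theorem 1.** Use construction (4) with $X=1+Z^{(1)}+V$. Choose $\psi$ equal to one on an open interval $I_0$ that contains $r_0$. Choose $\chi\in C_c^\infty(I_0\cap(0,r_1))$ with $\chi(r_0)=1$ and $|\chi|\le1$. Let $D=2^d$, fix a small $c>0$, and take
$$h\asymp n^{-\{1+2c(D+1)\}/(2s+d)},\qquad\delta=h^s,\qquad\lambda=\delta n^{-c}.$$
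Then $nh^d\delta^2\asymp n^{-2c(D+1)}$. For small $c$, the quantity $nh^d$ grows like a positive power of $n$.

Under the hypotheses $\pm$, let $B_0=0$ and $B_1\in\{-1,1\}$, with
$$\mathbb E[B_1\mid R=r]=\pm\mu(r),\qquad\mu(r)=\lambda^t\chi(r)\sin\frac{r-r_0}{\lambda}.$$
The norm $\|\mu\|_{C^t}$ is bounded. Two integrations by parts give $\int_{\mathcal R}\mu=\lambda^{t+1}(1+O(\lambda))$.

Both hypotheses use the same prior on the first stage,
$$\xi(z)=\delta\sum_ja_j\phi(z/h-j),$$
where the $a_j$ are i.i.d. with a density in $C_c^\infty(0,1)$. As $c\downarrow0$, the exponent of $n$ in $\lambda^{t+1}$ tends to $-(t+1)s/(2s+d)$. By (3), it therefore suffices to prove that $\|\bar P^+-\bar P^-\|\to0$ for each small $c$.

Because $X\ge1$, observing $(Y,X,Z)$ is the same as observing $(B,V,Z)$. The law of the sampled values of $Z$ is the same in all these models, so we condition on them and call them $z_1,\ldots,z_n$. By Chernoff's bound, every cell contains at most $\bar n=2nh^d$ of them with probability tending to one. All bounds below are uniform on this event.

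For small $\delta$, we have $\mu(v+\xi\psi(v))=\mu(v+\xi)$ for all $v$. This holds on $I_0$ because $\psi=1$ there, and off $I_0$ because both sides vanish. Let $P_0$ make $V$ uniform and $B_1$ an independent symmetric sign. The likelihood ratio of observation $i$ relative to $P_0$ is
$$\ell_i^\pm=\{1+\xi(z_i)\dot\psi(v_i)\}\{1\pm b_i\,\mu(v_i+\xi(z_i))\}.$$
Since $\lambda^t\le\delta$, its derivatives in $a$ satisfy
$$|\partial_a^\alpha(\ell_i^\pm-1)|\le C_\alpha\,\delta\,n^{c|\alpha|}.\tag{12}$$
Each of these derivatives, including the one with $\alpha=0$, has mean zero under $P_0$.

*Step 1: a bounded number of observations.* We claim that for any fixed $m$ and $\kappa$, and any set $\mathcal I$ of at most $m$ observations,
$$\sup_{v,b}\Big|\mathbb E_a\Big[\prod_{i\in\mathcal I}\ell_i^+-\prod_{i\in\mathcal I}\ell_i^-\Big]\Big|\le C_{m,\kappa}\,n^{-\kappa}.\tag{13}$$
When the products are expanded, only terms with an odd number of factors $\mu$ survive the subtraction. Write each sine as a sum of complex exponentials. This gives a bounded number of terms of the form
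$$\mathcal A(a)\exp\Big(\sqrt{-1}\,n^c\sum_j\omega_ja_j\Big),\qquad\omega_j=\sum_{i\in\mathcal I'}\sigma_i\,\phi(z_i/h-j).$$
Here $\mathcal I'\subseteq\mathcal I$ has odd size, $\sigma_i=\pm1$, and each derivative of $\mathcal A$ is bounded uniformly in $n$.

The bumps sum to one, so $\sum_j\omega_j=\sum_{i\in\mathcal I'}\sigma_i$ is an odd integer. At most $mD$ of the $\omega_j$ are nonzero. Hence $|\omega_j|\ge1/(mD)$ for some $j$. Each integration by parts in this $a_j$ gains a factor of order $n^{-c}$ and produces no boundary term. Repeating it proves (13).

*Step 2: a bounded number of cells.* Fix $L$, and let $S$ be a set of at most $L$ cells. Write $\bar P_S^\pm$ for the marginal law of the observations in $S$. Expand their likelihood ratio as
$$\prod_i\ell_i^\pm=\sum_{\mathcal I}\prod_{i\in\mathcal I}(\ell_i^\pm-1).\tag{14}$$
For fixed $a$, the summands are orthogonal under $P_0$. By (12), the sum over $|\mathcal I|>m$ has squared $L^2$ norm at most $\sum_{l>m}(CL\bar n\delta^2)^l=O(n^{-2cm})$. Fix $m\ge2/c$.

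There are at most $(n+1)^m$ remaining sets $\mathcal I$. Each remaining summand is a signed sum of at most $2^m$ products covered by (13). Taking $\kappa=m+2$ gives
$$\|\bar P_S^+-\bar P_S^-\|\le C_L\,n^{-2}.\tag{15}$$

*Step 3: a common minorant.* Let $\mathcal L_Q^\pm(a)$ be the likelihood ratio of the observations in cell $Q$. It depends on $D$ coordinates of $a$. Differentiate (14) with a multi-index $\alpha\in\{0,1\}^D$. The summands remain orthogonal, and one with $|\mathcal I|=l$ becomes a sum of at most $l^D$ products. By (12),
$$\mathbb E_0|\partial_a^\alpha(\mathcal L_Q^\pm-1)|^2\le n^{2cD}\sum_{l\ge1}l^{2D}(C\bar n\delta^2)^l\le Cn^{-2c}.$$
Every smooth $f$ on $[0,1]^D$ satisfies $\sup|f|\le\sum_{\alpha\in\{0,1\}^D}\int|\partial^\alpha f|$, as follows by iterating the one-dimensional inequality. Therefore $\mathbb E_0\sup_{a,\pm}|\mathcal L_Q^\pm-1|\le Cn^{-c}$.

Let $\nu_Q$ be the measure with density $\inf_{a,\pm}\mathcal L_Q^\pm$ relative to $P_0$. Its mass is at least $1-Cn^{-c}$. It lies below the law of the data in $Q$ for every $a$, under both hypotheses.

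*Step 4: the full sample.* Call two cells adjacent if they share a corner. Sets of cells with no adjacency between them depend on disjoint sets of the $a_j$. There are at most $n$ cells, each with fewer than $3^d$ neighbors. Lemma 1, Step 3 and (15) give
$$\|\bar P^+-\bar P^-\|\le C_L\,n\left(n^{-c(L+1)}+n^{-2}\right).$$
This tends to zero for any fixed $L\ge2/c$. ∎

The next lemma combines Doeblin's minorization with the idea of information percolation (see Polyanskiy and Wu, 2020). Shen et al. (2020) use a related decomposition into connected components when the design points themselves are sparse.

**Lemma 1.** *Consider a graph with $N$ vertices and degrees at most $\bar d$. For each sign $\pm$ and vertex $Q$, let $P_Q^\pm$ be a random probability measure, and put $\bar P_S^\pm=\mathbb E\bigotimes_{Q\in S}P_Q^\pm$. Assume the following.*

1. *For each sign, the families indexed by disjoint, pairwise nonadjacent sets of vertices are mutually independent.*
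2. *$P_Q^\pm\ge\nu_Q$, where $\nu_Q$ is a nonrandom positive measure of mass at least $1-\eta$.*
3. *$\|\bar P_S^+-\bar P_S^-\|\le\kappa$ whenever $|S|\le L$.*

*Then the laws on the whole graph satisfy $\|\bar P^+-\bar P^-\|\le C_{L,\bar d}\,N(\eta^{L+1}+\kappa)$.*

**Proof.** The positive measure $P_Q^\pm-\nu_Q$ has nonrandom mass $\eta_Q\le\eta$. Let $m_S^\pm=\mathbb E\bigotimes_{Q\in S}(P_Q^\pm-\nu_Q)$, which has mass $\eta_S=\prod_{Q\in S}\eta_Q$. Expanding this product and using condition 3 gives $\|m_S^+-m_S^-\|\le2^L\kappa$ for $|S|\le L$. By condition 1,
$$\bar P^\pm=\sum_{\mathcal O}\ \bigotimes_{Q\notin\mathcal O}\nu_Q\ \otimes\bigotimes_{S\text{ a component of }\mathcal O}m_S^\pm,$$
where $\mathcal O$ runs over all sets of vertices.

Open each vertex $Q$ independently with probability $\eta_Q$. Under either sign, the term indexed by $\mathcal O$ has mass $\Pr(\mathcal O)$, the probability that $\mathcal O$ is the set of open vertices. There are at most $C_{L,\bar d}N$ connected sets of size at most $L+1$. A component with more than $L$ vertices contains a connected set of size $L+1$. So the terms having such a component have total mass at most $C_{L,\bar d}N\eta^{L+1}$.

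For any other $\mathcal O$ with $\Pr(\mathcal O)>0$, change the sign in one component at a time. The two terms then differ in norm by at most $\Pr(\mathcal O)\sum_S2^L\kappa/\eta_S$, where $S$ runs over the components of $\mathcal O$. A given set $S$ is a component with probability at most $\eta_S$. Summing over $\mathcal O$ therefore gives at most $C_{L,\bar d}N2^L\kappa$. ∎

**Proof of Theorem 3.** Condition on part $0$ and on the event in Lemma 2, on which $|e|\le C\delta$ for all $z$ and all $r\in I$. Because the estimator is clipped, the complement of this event adds $O(1/n)$ to the risk. Write $O_2(x)$ for a quantity whose conditional root mean square is at most $Cx$, uniformly in $r\in\mathcal R$ and in the model. Note that $h\to0$ and $\delta/h\to0$.

*Step 1: regularity of the rank error.* For large $n$ and $r\in I$, the rank $r+e(z,r)$ lies in a fixed compact subset of $(0,1)$ and solves
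$$q(z,r+e(z,r))=\tau(z,r).$$
Both $q$ and $\tau$ satisfy M3. Hence $\|e(\cdot,r)\|_{C^s}\le C$. For $s\le1$ this follows directly from $\dot q\ge1/M_0$, and for $s>1$ it follows by implicit differentiation. Implicit differentiation also bounds every derivative of $e$ in $r$. The functions $g$, $\dot g$, $\ddot g$ and $\Omega$ have bounded $C^s$ norms.

Consider the polynomial of degree $L$ that interpolates $e(z,\cdot)$ at nodes in $I$ spaced $\eta$ apart. Its $j$th derivative at a node is $O(\delta\eta^{-j})$, and differs from that of $e$ by $O(\eta^{L+1-j})$. Since $\eta^{L-1}\le1/n$, we obtain
$$|\dot e|+|\ddot e|\le C\delta_1\ \text{ on }I,\qquad|\mathsf De-\dot e|\le C/n\ \text{ on }\mathcal R,\qquad\text{where }\delta_1=\delta\eta^{-2}.$$
We have $\delta_1^4=O(\rho)$, because $4s/(2s+d)>\gamma$. If $s>d/4$ and $\varepsilon$ is small, we also have $\delta_1^3=O(n^{-1/2})$.

*Step 2: the corrections.* Fix $z$ and $r\in\mathcal R$. Functions written without arguments are evaluated at $(z,r)$. For $u$ between $r$ and $r+e$, let $y=u-r-e$, and let $v\in I$ solve $v+e(z,v)=u$. Then $|v-r|\le C\delta$ and $\Omega(z,u)=g(z,v)$.

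Taylor's theorem gives $y=(v-r)(1+\dot e)+O(\delta_1^3)$. Hence $v-r=y(1-\dot e)+O(\delta_1^3)$, and
$$\Omega(z,u)=g+\dot g(1-\dot e)y+\tfrac12\ddot gy^2+O(\delta_1^3).$$
Multiply by $(y+e)^j/j!$ and integrate in $y$ from $-e$ to $0$. Up to $O(\delta_1^4)$, the results for $j=0,1,2$ are
$$ge-\tfrac12\dot g(1-\dot e)e^2+\tfrac16\ddot ge^3,\qquad\tfrac12ge^2-\tfrac16\dot ge^3,\qquad\tfrac16ge^3 .$$
Integrating against $p^3$ proves (10). It also justifies omitting the term with $\mathsf DU$ when $s>d/4$.

By Step 1, Lemma 3 applies with $\kappa=0$ to every product in (10), once $\mathsf DU$ is multiplied by $\eta$. The resulting factor $\eta^{-1}$ is incurred only when $s\le d/4$. In that case $\gamma\le1/2$, and the factor is absorbed by $\rho$. The lemma applies in the same way to (8).

In (9), the first factor has conditional mean $\int_0^{r+e}\Omega(z,u)\beta(u)\,du$. Between $r$ and $r+e$, replace $\beta$ by its Taylor polynomial at $r$. This changes the conditional mean by $O(\delta^{t+1})$ and leaves a function of $z$ with bounded $C^s$ norm. So Lemma 3 applies with $\kappa=C\delta^{t+1}$. Altogether,
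$$\widehat A-A,\quad\widehat\Gamma-\Gamma,\quad\widehat T_j-T_j\quad\text{are all }O_2(\rho).\tag{16}$$

*Step 3: the local fit.* Let $\pi^0$ be the Taylor polynomial of $\beta$ at $r$. By integration by parts, the two terms of $S_l(\pi)$ that contain $\Gamma$ sum to $-\int_r^{r+\varsigma lh}\bar P\pi$. We have $|T_j|\le C\delta^{j+1}$, and $|\beta^{(j)}-(\pi^0)^{(j)}|\le Ch^{t-j}$ on the range of integration. So (9) gives $S_l(\pi^0)=O(h^{t+1})=O(\rho)$.

For any other $\pi$, put $x_i=h^{i+1}(\pi-\pi^0)^{(i)}(r)$. Since $\bar P$ is Lipschitz,
$$S_l(\pi^0)-S_l(\pi)=\bar P(r)\sum_{i=0}^k\frac{(\varsigma l)^{i+1}}{(i+1)!}\,x_i+O\big((h+\delta/h)|x|\big).$$
By M2 and M5, the eigenvalues of $\bar P(r)$ are at least $M_0^{-3}$. The matrix $(l^{i+1})$, with $1\le l\le k+1$ and $0\le i\le k$, is invertible. So $|x|\le C|S(\pi)-S(\pi^0)|$ for large $n$.

By (16), the supremum of $|\widehat S-S|$ over the feasible polynomials is $O_2(\rho)$. Since $\pi^0$ is feasible, the minimizer has $|x|=O_2(\rho)$. Therefore
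$$\widehat\beta_j-\beta^{(j)}=O_2(\rho/h^{j+1}).$$
The $\widehat\beta_j$ are bounded and $|T_j|\le Ch^{j+1}$. It follows from (9) and (16) that $\widehat H-H=O_2(\rho)$.

*Step 4: the average.* Since $t\ge1$, we have $\rho/h\le\sqrt\rho$ for large $n$. The difference quotient of $\widehat\Gamma$ equals $\bar P+O_2(\sqrt\rho)$. Projection onto a closed convex set does not increase the distance to its elements. Hence the $L^2(\mathcal R)$ norms of $\widetilde\beta-\beta$ and $\Lambda\bar P-\mathrm{Id}$ are both $O_2(\sqrt\rho)$.

The functions $\Lambda$ and $\widetilde\beta$ and their derivatives are bounded. So replacing $(\widehat H,\widehat\Gamma)$ by $(H,\Gamma)$ changes the right side of (11) by $O_2(\rho)$. After this replacement, integration by parts turns it into
$$\int_{\mathcal R}\widetilde\beta+\int_{\mathcal R}\Lambda\bar P(\beta-\widetilde\beta)=\int_{\mathcal R}\beta+\int_{\mathcal R}(\Lambda\bar P-\mathrm{Id})(\beta-\widetilde\beta).$$
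By the Cauchy–Schwarz inequality, the last integral has expected norm $O(\rho)$. Clipping cannot increase the error. ∎

**Lemma 2.** *Under Assumptions M and for large $n$, the bound $\sup_{z,\,r\in I}|e(z,r)|\le C\delta$ holds with probability at least $1-1/n$.*

**Proof.** Write $F=F_{X|Z}$. On each cube, $\widehat G(x,\cdot)$ is a polynomial in rescaled coordinates. Its coefficients are averages of variables whose absolute values and variances are at most $C2^{jd}$. Apply Bernstein's inequality, with a union bound over cubes, coefficients and grid values of $x$. With probability at least $1-1/n$, it gives
$$\sup|\widehat G-\mathbb E\widehat G|\le C(2^{jd}\log n/n)^{1/2}=o(\delta).$$

By M3, $F$ is Lipschitz in $x$ and Hölder of order $\min\{s,1\}$ in $z$. Thus $\widehat G=pF+o(1)$ uniformly. If $F(x|z)$ lies in a fixed compact subset of $(0,1)$, then $F(x|\cdot)$ has bounded $C^s$ norm on the cube that contains $z$. At such points $\widehat G=pF+o(\delta)$. Likewise $\widehat p=p+o(\delta)$.

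It follows that the element of the net closest to $q$ satisfies (6). For any element that satisfies (6), the uniform bound gives $e=o(1)$. The sharper bound then applies and gives $p|e|\le\delta+o(\delta)$. ∎

**Lemma 3.** *Suppose that $p\le C$ and $\mathbb E[\zeta_i^2\mid Z]\le C$. Suppose also that each $f_i=p\,\mathbb E[\zeta_i\mid Z=\cdot\,]$ is within $\kappa\le1/\log n$, in the sup norm, of a function whose $C^s$ norm is at most $C$. Then the root mean squared error of (7) is at most a constant times*
$$n^{-1/2}+(\log n)^3\left(n^{-4s/(4s+d)}+\kappa\right).$$

**Proof.** The kernel $K_j$ is bounded by $C2^{jd}$ and vanishes unless its arguments share a cube. So the $\Pi_j$ are uniformly bounded in the sup norm. With $\Delta_j=\Pi_j-\Pi_{j-1}$, we get $\sup|\Delta_jf_i|\le C(2^{-js}+\kappa)$. Write $\widehat f_{i,j}=\Delta_jf_i+\nu_{i,j}$, where $\nu_{i,j}$ has mean zero, and expand (7) by the number of noise factors.

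The terms with no noise sum to $\int f_1f_2f_3+O(J^3\kappa+J^22^{-Js})$. To see this, replace each $f_i$ by its $C^s$ approximation, and bound the omitted terms by $C\sum_{j_1+j_2+j_3>J}2^{-s(j_1+j_2+j_3)}$.

The terms with noise only in the first factor sum to a centered sample average of $\zeta_1\Psi(Z)$, where
$$\Psi=\sum_{j_2+j_3\le J}\Pi_{J-j_2-j_3}(\Delta_{j_2}f_2\,\Delta_{j_3}f_3).$$
Since $|\Psi|\le C(1+J\kappa)^2\le C$, this average has variance $O(1/n)$. The other two factors are treated in the same way.

For the remaining terms, note that
$$|\operatorname{Cov}(\nu_{i,j}(z),\nu_{i,j}(\tilde z))|\le Cn^{-1}\left\{1+2^{jd}\,\mathbb 1\left[|z-\tilde z|\le C2^{-j}\right]\right\}.$$
The right side has supremum $O(2^{jd}/n)$ and double integral $O(1/n)$. Consider a term with $l\in\{2,3\}$ noise factors. These factors are independent, so their covariances multiply. Use the integral bound for the factor with the largest $j$ and the supremum bound for the others. The second moment of the term is then at most $Cn^{-l}2^{Jd(l-1)/l}$.

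For $l=2$, this bound is of order $n^{-8s/(4s+d)}$. For $l=3$, it is smaller, because $2^{Jd}\le Cn^4$. There are $O(J^3)$ such terms, and $2^{-Js}\asymp n^{-4s/(4s+d)}$. ∎
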